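\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cell}{\texttt{Cell}}
\newcommand{\Filter}{\texttt{Filter}}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rounds versus Accuracy for Decision Tree Splits\\ in the Massively Parallel Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many rounds of massively parallel computation are needed to find the best split of a numerical attribute under the mean squared error, the misclassification rate, or the Gini impurity. The $m$ observations are placed arbitrarily, a designated machine reports the answer, and the load is the number of bits that a machine receives in a round. Suppose the attribute has between $m$ and $\poly(m)$ possible values.

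With $\sqrt m$ machines and load $\tO(\sqrt m)$, the best additive error attainable in one round is $\tilde\Theta(m^{-1/4})$. This rules out the one-round error $m^{-1/2}$ stated by Pham, Ta, and Vu. For more rounds, we consider oblivious algorithms, whose communication pattern does not depend on the data. With $m^{1-\beta}$ machines and load $\tO(m^\beta)$, they need exactly $\lceil 2\alpha/\beta\rceil$ rounds for error $m^{-\alpha}$ when $\alpha\le(1-\beta)/2$, and at least $\lceil 2\alpha/\beta\rceil-1$ rounds when $\alpha\le 1-\beta$. For the exact optimum they need between $\lceil 2/\beta\rceil-2$ and $2\lceil 1/\beta\rceil-1$ rounds, about twice the number needed to evaluate a given split. The lower bounds use no hardness conjecture.
\end{abstract}

\section{Introduction}

Tree learners such as CART \cite{BFOS84} and XGBoost \cite{CG16} repeatedly search for the threshold that best separates a set of labeled observations. When the training set is spread over a cluster, every such search requires communication, and every round of communication requires the machines to synchronize.

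Pham, Ta, and Vu \cite{PTV24} gave streaming algorithms for this search and adapted them to the massively parallel computation (MPC) model \cite{KSV10,BKS17}. For $m$ observations on $\sqrt m$ machines with memory $\tO(\sqrt m)$, they state one-round algorithms with additive error $m^{-1/2}$ for misclassification and $m^{-1/4}$ for Gini impurity. For $m^{1-\beta}$ machines with memory $\tO(m^\beta/\epsilon^2)$, they obtain a factor $1+\epsilon$ in $O(1/\beta)$ rounds. We ask how far these guarantees can be improved: what accuracy is possible in a given number of rounds?

\paragraph{The optimal split.} Each observation has $d$ attributes with values in $[N]=\{1,\ldots,N\}$, and a label. Labels lie in $[0,1]$ for regression and in $\{0,1\}$ for classification, and each fits in a machine word. A split $(q,j)$ sends an observation left if its $q$th attribute is at most $j$, and right otherwise. Its loss $L(q,j)$ is the mean squared error, the misclassification rate, or the weighted Gini impurity, as in \cite{PTV24}; formulas appear in \eqref{eq:loss} below. All our results hold for each of the three losses.

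Let $\opt$ be the least loss of a split. A split is \emph{$\epsilon$-optimal} if its loss is at most $\opt+\epsilon$. The case $\epsilon=0$ is allowed, with $1/0=\infty$. Since $\opt\le1$, our lower bounds also apply to factor $1+\epsilon$ approximations.

\paragraph{Massively parallel computation model.} The observations are divided evenly, but otherwise arbitrarily, among $k$ machines. There may also be \emph{helper} machines with no input; our lower bounds allow any number of them. In a round, each machine sends messages that depend on its input, on the messages it received earlier, and on a shared random string. After the last round, an output machine that was fixed in advance announces a split.

The \emph{load} $s\ge1$ bounds the number of bits that any machine receives in any round. As in \cite{BKS17}, sending is not restricted. The regression algorithm of \cite{PTV24} uses the same freedom to broadcast its candidate splits. On every input, an algorithm must respect the load and find an $\epsilon$-optimal split with probability at least $2/3$.

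An algorithm is \emph{oblivious} if the random string alone determines who sends how many bits to whom in each round. The contents of the messages are unrestricted. Uniform sampling is oblivious, and so are aggregation trees and all-reduce operations with messages of fixed length.

Throughout, $C$ denotes a sufficiently large absolute constant. We assume that $m$ is even and divisible by $k$, and that
\begin{equation}\label{eq:standing}
C\log(dN)\le k\le m/C,\qquad N\ge C,\qquad 0\le\epsilon\le 1/C .
\end{equation}

\paragraph{Compute the optimal split in one round.} For one round, we determine the load up to logarithmic factors. Let
\[
\Psi:=\min\left\{m,\; kN,\; \frac{\sqrt k}{\epsilon},\; \frac1{\epsilon^2}\right\}.
\]

\begin{theorem}[Main Result 1]\label{thm:one}
For finding an $\epsilon$-optimal split in one round, the following hold:
\begin{enumerate}
\item Every algorithm, oblivious or not, has load $\Omega\big(d\Psi/(\log k\cdot\log(dN))\big)$.
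\item There is an algorithm with load $\tO(d\Psi)$.
\end{enumerate}
\end{theorem}

Take $d=1$, $k=\sqrt m$, and $N\ge m^{1/4}$. Then error $m^{-1/2}$ requires load $\tilde\Omega(m^{3/4})$, and the best error at load $\tO(\sqrt m)$ is $\tilde\Theta(m^{-1/4})$. So the one-round Gini guarantee in \cite[Section 4]{PTV24} is optimal up to logarithmic factors, while the one-round misclassification guarantee stated there cannot be achieved for arbitrary placements.\footnote{That guarantee rests on the tail bound $2\exp(-\epsilon^2p^2m/8)$ at sampling rate $p=\Theta(\log N/(\epsilon m))$, where the bound is not small. The corresponding $\tO(1/\epsilon)$ \emph{streaming} space bound remains valid, since the range sketches used in \cite{TV26} estimate the required counts.} The theorem also shows that, in one round, the factor $d$ paid for treating the attributes separately is necessary.

\paragraph{Approximate the optimal split in several rounds.} For oblivious algorithms, each further round divides the error by about $\sqrt s$, and this rate is optimal as long as $\epsilon\ge1/\sqrt k$.

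\begin{theorem}[Main Result 2]\label{thm:several}
For finding an $\epsilon$-optimal split in $r\ge1$ rounds, the following hold:
\begin{enumerate}
\item If an oblivious algorithm has load $s$, and the input of each machine fits in $s$ bits, then $(s+1)^r=\Omega\big(d\Psi/\log(dN)\big)$. Here $\Psi=1/\epsilon^2$ whenever $\epsilon\ge1/\sqrt k$.
\item For $\epsilon>0$ and $p\ge k$, there is an oblivious algorithm on $p$ machines ($p-k$ of them helpers) with load $\tO\big((d/\epsilon^2)^{1/r}+d/(p\epsilon^2)\big)$.
\end{enumerate}
\end{theorem}

For $d=1$, the load $\epsilon^{-2/r}$ is what one would spend averaging $1/\epsilon^2$ samples to estimate the loss of a \emph{single} split. The algorithm searches all splits at this cost. For $r\ge3$, this load is too small for any machine to receive the $1/\epsilon$ candidates that the streaming algorithms keep.

\paragraph{Compute the optimal split to high accuracy.} After about $\log_s k$ rounds, the output machine can have heard from every machine, and the loss of a given split can be computed exactly. Our last result shows that an oblivious search continues to need rounds well past this point.

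\begin{theorem}[Main Result 3]\label{thm:exact}
The following hold:
\begin{enumerate}
\item If an oblivious $r$-round algorithm with load $s$ finds an $\epsilon$-optimal split, and the input of each machine fits in $s$ bits, then
\[
(r+1)^2(s+1)^{r+1}=\Omega\big(d\cdot\min\{k,1/\epsilon\}\cdot\min\{m,N,1/\epsilon\}\big).
\]
\item Let $d=1$ and $k=m^{1-\beta}$ for a constant $\beta\in(0,1)$. There is an oblivious algorithm with load $\tO(m^\beta)$ and no helpers that finds an exactly optimal split in $2\lceil1/\beta\rceil-1$ rounds.
\end{enumerate}
\end{theorem}

Substituting $k=m^{1-\beta}$, $s=\tO(m^\beta)$, and $\epsilon=m^{-\alpha}$ in Theorems \ref{thm:several} and \ref{thm:exact} and comparing exponents gives Figure \ref{fig:summary}. In this setting an aggregation tree evaluates a given split in $\kappa=\lceil1/\beta\rceil-1$ rounds. When $1/\beta$ is an integer, finding the best split obliviously takes either $2\kappa$ or $2\kappa+1$ rounds.

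We do not close the small gaps in the last two rows of the figure. We also do not know whether the lower bounds for $r\ge2$ hold when the communication pattern may depend on the data.

\begin{figure}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Additive error & Rounds needed & Rounds achieved & Machines used\\
\hline
$m^{-\alpha}$, $0<\alpha\le(1-\beta)/2$ & $\lceil2\alpha/\beta\rceil$ & $\lceil2\alpha/\beta\rceil$ & $k$\\
\hline
$m^{-\alpha}$, $(1-\beta)/2<\alpha\le1-\beta$ & $\lceil2\alpha/\beta\rceil-1$ & $\lceil2\alpha/\beta\rceil$ & $\max\{k,m^{2\alpha-\beta}\}$\\
\hline
$0$ & $\lceil2/\beta\rceil-2$ & $2\lceil1/\beta\rceil-1$ & $k$\\
\hline
\end{tabular}
\caption{Lower and upper bounds for oblivious algorithms with $d=1$, $k=m^{1-\beta}$, load $\tO(m^\beta)$, and $m\le N\le\poly(m)$. Here $\alpha$ and $\beta$ are constants and $m$ is large.}
\label{fig:summary}
\end{figure}

\paragraph{Related work and comparison to our results.} Ta and Vu \cite{TV26} showed that the one-pass streaming space of the problem is $\tilde\Theta(1/\epsilon)$. Their lower bounds reduce from the index problem, and the holder of the index supplies most of the data. Theorem \ref{thm:exact} (1) also reduces from this problem, but it needs an instance in which an $O(\epsilon)$ fraction of the data selects the index. Meng et al.\ \cite{Meng16} reduce the communication of split finding by voting on attributes, with a guarantee for i.i.d.\ data.

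For computing \emph{all} approximate quantiles on $k$ machines, the cost $\sqrt k/\epsilon$ was achieved by Huang, Wang, Yi, and Liu \cite{HWYL11}, and Theorem \ref{thm:one} (2) is essentially an application of their result. Woodruff and Zhang \cite{WZ12} proved the lower bound $\Omega(\min\{\sqrt k/\epsilon,1/\epsilon^2\})$ for that task. It does not directly apply here, since our output is a single split. We instead embed Shamir's hide-and-seek problem \cite{Shamir14}. The information inequality that we need is known from that work and from Braverman et al.\ \cite{BGMNW16}; we include a short proof.

Roughgarden, Vassilvitskii, and Wang \cite{RVW18} prove MPC lower bounds through polynomial degree; see also \cite{CMT20}. Their method allows data-dependent communication, but gives at most about $\log_s n$ rounds on inputs of length $n$. They also show that superconstant improvements would imply major circuit lower bounds. We gain a factor of two for oblivious algorithms by applying Nechiporuk's method \cite{Nechiporuk66}, in the communication form due to Klauck \cite{Klauck07}. Oblivious communication has been studied for security reasons \cite{CCLS20}, and Dong, Wang, and Yi \cite{DWY26} recently bounded its total volume for permutation and sorting.

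An exact split in $O(1/\beta)$ rounds already follows from sorting and prefix sums \cite{GSZ11}. Theorem \ref{thm:exact} (2) is a pipelined sample sort, included to show that the factor two is correct. The algorithm of Theorem \ref{thm:several} (2) borrows two ideas: it keeps only the elements between two bounds and counts the rest, as in Munro--Paterson selection \cite{MP80}, and it spends fewer samples on smaller differences, as in multilevel Monte Carlo \cite{Giles08}.

\paragraph{Preliminaries and notation.} The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$, $m$, $N$, and (when $\epsilon>0$) $1/\epsilon$. We write $\|\cdot\|$ for the $\ell_1$ norm. Fix one attribute, and let $x_i$ and $y_i$ be the value and label of observation $i$. For $J\subseteq[N]$ and $0\le j\le N$, define the vectors
\[
\nu(J):=\frac1m\sum_{i:\,x_i\in J}(y_i,\,1-y_i),\qquad F(j):=\nu([1,j]),\qquad G(j):=\nu((j,N]).
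\]
The \emph{mass} of $J$ is $\|\nu(J)\|$, the fraction of observations with value in $J$. Let $\phi(P,Q):=PQ/(P+Q)$, with $\phi(0,0):=0$, and let $\min$ applied to a vector denote its smaller coordinate. The three losses are
\begin{equation}\label{eq:loss}
\begin{gathered}
L_{\rm mis}(j)=\min F(j)+\min G(j),\qquad L_{\rm Gini}(j)=2\phi(F(j))+2\phi(G(j)),\\
L_{\rm MSE}(j)=\phi(F(j))+\phi(G(j))-\frac1m\sum_{i}y_i(1-y_i).
\end{gathered}
\end{equation}
The splits $j=0$ and $j=N$ have the same loss. With $\pi=P/(P+Q)$ we have $\nabla\phi=((1-\pi)^2,\pi^2)$, so $\phi$ is $1$-Lipschitz on the nonnegative quadrant.

\paragraph{Paper organization.} Sections \ref{sec:one}, \ref{sec:several}, and \ref{sec:exact} prove Theorems \ref{thm:one}, \ref{thm:several}, and \ref{thm:exact}, respectively. All lower bounds use the instances built at the start of Section \ref{sec:one}. Two auxiliary lemmas are proved in Appendix \ref{sec:omitted}.

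\section{Compute the Optimal Split in One Round}\label{sec:one}

\paragraph{Hard instances.} We construct a data set on which many splits are almost tied, so that small changes decide the winner. Labels are binary, and we call label $1$ positive and label $0$ negative. Exactly half of the labels will be positive.

Suppose the left side of a split contains $um$ observations, with $zm$ more positives than negatives. Let $g(u):=1/2$ for misclassification and $g(u):=\sqrt{u(1-u)}$ for the other two losses. Define the \emph{score} $\sigma:=|z|/g(u)$, with $\sigma:=0$ if one side is empty. By \eqref{eq:loss},
\begin{equation}\label{eq:score}
L_{\rm mis}=\frac{1-\sigma}2,\qquad L_{\rm Gini}=\frac{1-\sigma^2}2,\qquad L_{\rm MSE}=\frac{1-\sigma^2}4 .
\end{equation}
On $[0.5,0.55]$, both choices of $g$ satisfy $|g'|\le1/9$ and $2\le1/g\le2.02$.

Let $D,K,w$ be positive integers with
\begin{equation}\label{eq:params}
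w\ge18,\qquad 200DKw\le m,\qquad 2D+2\le N .
\end{equation}
For $j\in[2D+1]$, put $n_j:=m/2+4Kw(j-1)$, so that $n_j\le0.54m$. Choose an integer $Z_j$ with the parity of $n_j$ such that
\[
\left|Z_j-\left(\frac m2\,g(n_j/m)-Kw\right)\right|\le1 .
\]
Then $0<Z_j\le m/4$ and $|Z_{j+1}-Z_j|\le 2Kw/9+2\le2Kw$.

The \emph{base data set} uses the values $1,\ldots,2D+2$, and all $d$ attributes of an observation are equal. For each $j\in[2D+1]$, it has $n_j$ observations with value at most $j$, among which positives outnumber negatives by $Z_j$. The remaining observations have value $2D+2$ and balance the labels. The bounds above show that this data set exists. They also show that each of the values $2,\ldots,2D+2$ occurs at least $Kw$ times with each label. We may therefore reserve the following disjoint sets of observations.
\begin{itemize}
\item For $t\in[D]$ and $i\in[K]$, the \emph{switch} $(t,i)$ consists of $w$ negatives with value $2t$ and $w$ positives with value $2t+1$. Turning it \emph{on in attribute $q$} exchanges these two values in that attribute.
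\item The \emph{pointer} consists of $w$ positives and $w$ negatives with value $2D+2$. \emph{Aiming} it at $(q,t)$ changes attribute $q$ to $2t$ for its positives and to $2t+1$ for its negatives. It may also be left unused.
\end{itemize}
We call $(q,t)\in[d]\times[D]$ a \emph{column} and identify it with the split $(q,2t)$. Its \emph{height} is
\[
2\cdot\#\{i:\text{switch $(t,i)$ is on in attribute $q$}\}-K,
\]
plus $1$ if the pointer is aimed at it. Every split that is not a column has height $-K$.

\begin{lemma}\label{lem:gap}
Fix any setting of the switches and the pointer, and let $A\ge1$. If one split has height at least $A$ and another has height at most $A/2$, then the loss of the second exceeds that of the first by at least $Aw/(30m)$.
\end{lemma}

\begin{proof}
Consider a split $(q,j)$ with $j\le2D+1$ and height $h$. Turning on a switch adds $2w$ to the surplus of positives on the left of its own column. It changes no other surplus and no left count. The pointer adds $w$ to the surplus of its own column, changes no other surplus, and increases each left count by at most $2w$. Hence
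\[
zm=Z_j+w(h+K),\qquad n_j\le um\le n_j+2w\le0.55m .
\]
Since $|g'|\le1/9$, the number $zm$ differs from $\frac m2g(u)+wh$ by at most $1+w/9\le w/6$. Therefore
\[
\sigma=\frac12+\frac{2w}m\cdot a\,(h+\xi)\qquad\text{for some }a\in[1,1.01]\text{ and }|\xi|\le\frac16 .
\]
Splits with $j\ge2D+2$ have score $0$. So the first split has score at least $1/2$, and its score exceeds that of the second by at least
\[
\frac{2w}m\left(A-\frac16-1.01\left(\frac A2+\frac16\right)\right)\ge\frac{0.32Aw}m .
\]
By \eqref{eq:score}, the losses differ by at least one eighth of this amount.
\end{proof}

\paragraph{Lower bound.} We give every machine random switch settings and bias one column slightly. A \emph{product set} of inputs is a Cartesian product with one factor for each machine.

\begin{lemma}\label{lem:product}
Suppose an algorithm finds an $\epsilon$-optimal split with probability at least $2/3$. Suppose also that, for every random string and every input of the output machine, the inputs of the other machines can be partitioned into at most $T$ product sets, on each of which the output is constant. Then $\ln T=\Omega(d\Psi/\log(dN))$.
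\end{lemma}

\begin{proof}
Set $K:=k-1$, $\gamma_0:=\sqrt{18\ln(20dN)/K}$, $\gamma:=\max\{\gamma_0,\,2\cdot10^5\epsilon\}$, and
\[
D:=\left\lfloor\min\left\{\frac{\gamma}{2\cdot10^4\epsilon},\ \frac N3,\ \frac m{3600k}\right\}\right\rfloor,\qquad w:=\left\lfloor\frac m{200DK}\right\rfloor .
\]
By \eqref{eq:standing}, we have $\gamma\le1/2$ and $D\ge10$, and \eqref{eq:params} holds. Also $Kw/m\ge1/(400D)$.

Choose $K$ machines that hold data and are not the output machine. Place the switches $(1,i),\ldots,(D,i)$ on the $i$th of them; they fit because $2wD\le m/k$. Place all other observations in a fixed way and leave the pointer unused. The input of machine $i$ is then described by signs $\chi_{i,e}\in\{-1,+1\}$, one for each column $e$, where $+1$ means on. The height of $e$ is $\sum_i\chi_{i,e}$.

Under the distribution $\mathcal P_0$, all signs are independent and uniform. The distribution $\mathcal P_e$ is the same, except that the signs in column $e$ have mean $\gamma$. By Hoeffding's inequality, under $\mathcal P_e$ column $e$ has height at least $2\gamma K/3\ge1$ and all other splits have height at most $\gamma K/3$, except with probability $dD\exp(-\gamma^2K/18)\le1/20$. In that case, by Lemma \ref{lem:gap}, every other split is worse than $e$ by at least
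\[
\frac{\gamma Kw}{45m}\ge\frac{\gamma}{18000D}>\epsilon .
\]
So under $\mathcal P_e$ the algorithm outputs $e$ with probability at least $0.6$. Fix a random string for which this holds on average over $e$.

Let $\Pi=\Pi_1\times\cdots\times\Pi_K$ be the part of the partition that contains the input, viewed as a set of sign vectors. Let $\mathcal Q_0$ and $\mathcal Q_e$ be its laws under $\mathcal P_0$ and $\mathcal P_e$. Let $a_{i,e}$ be the average of $\chi_{i,e}$ over $\Pi_i$. Because $\Pi$ is a product,
\[
\frac{\mathcal Q_e(\Pi)}{\mathcal Q_0(\Pi)}=\prod_{i=1}^K(1+\gamma a_{i,e}).
\]
We have $\E_{\mathcal Q_0}a_{i,e}=\E_{\mathcal P_0}\chi_{i,e}=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. Thus
\[
\KL(\mathcal Q_0\,\|\,\mathcal Q_e)\le\gamma^2\sum_i\E_{\mathcal Q_0}a_{i,e}^2 .
\]
Subadditivity of entropy and Pinsker's inequality, applied to the uniform distribution on $\Pi_i$, give $\sum_ea_{i,e}^2\le2\ln(2^{dD}/|\Pi_i|)$. Summing over $i$ yields
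\[
\sum_e\KL(\mathcal Q_0\,\|\,\mathcal Q_e)\le2\gamma^2\,\E_{\mathcal Q_0}\ln\frac1{\mathcal Q_0(\Pi)}\le2\gamma^2\ln T .
\]
Under $\mathcal P_0$, the output equals a uniformly random column with probability at most $1/(dD)\le0.1$. The average total variation distance between $\mathcal Q_0$ and $\mathcal Q_e$ is therefore at least $1/2$. By Pinsker's inequality and convexity, the average divergence is at least $1/2$. Hence $\ln T\ge dD/(4\gamma^2)$.

If $\gamma>\gamma_0$, this is $\Omega(d/\epsilon^2)$. If $\gamma=\gamma_0$, it is $\Omega\big(d\min\{\sqrt k/\epsilon,\,kN,\,m\}/\log(dN)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one} (1)]
Fix the random string, which also fixes the messages of any helpers. Scan the machines that hold data in order, and record their messages to the output machine. If the next message would bring the total above $s$ bits, record only the name of its sender and stop.

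Each message depends only on its sender's input, so the inputs that give a particular record form a product set. The record and the output machine's input determine the output, where exceeding the load counts as a special output. A record is a list of at most $s$ pairs (sender, bit), possibly followed by one name. Lemma \ref{lem:product} therefore applies with $T=(2k+1)^{s+1}$.
\end{proof}

\paragraph{Upper bound.} Each term of $\Psi$ corresponds to one algorithm.

\begin{proof}[Proof of Theorem \ref{thm:one} (2)]
Sending all observations costs $\tO(dm)$, and sending local histograms costs $\tO(dkN)$. Load $\tO(d/\epsilon^2)$ is the case $r=1$ of Theorem \ref{thm:several} (2). It remains to achieve $\tO(d\sqrt k/\epsilon)$ when $k\le1/\epsilon^2$, for which we use unbiased local summaries in the spirit of \cite{HWYL11}.

Fix an attribute and a coordinate of $F$. The contribution of machine $i$ to this coordinate is a nondecreasing function $f_i(j)\in[0,1/k]$. Let $\Delta:=\epsilon/\sqrt{Ck\log(dN)}$. The machine draws $U_i$ uniformly from $[0,1)$ and sends the function $\Delta\lfloor f_i(j)/\Delta+U_i\rfloor$, which has at most $1+1/(k\Delta)$ steps.

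For each $j$, the $k$ rounding errors are independent, have mean zero, and are at most $\Delta$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all coordinates of all vectors $F(j)$ and $G(j)=F(N)-F(j)$ are estimated within $\epsilon/16$, by nonnegative numbers. Then \eqref{eq:loss} gives every loss within $\epsilon/2$, up to a term common to all splits. The load is $\tO(d(k+1/\Delta))=\tO(d\sqrt k/\epsilon)$.
\end{proof}

\section{Approximate the Optimal Split in Several Rounds}\label{sec:several}

\paragraph{Lower bound.} Fix the random string of an oblivious algorithm. If the resulting pattern exceeds the load, the run fails on every input, and we replace it by a run in which nothing is sent. The \emph{dependency graph} has a node $(v,t)$ for every machine $v$ and every $0\le t\le r$. It has an arc from $(u,t-1)$ to $(v,t)$ if $u=v$, or if $u$ sends at least one bit to $v$ in round $t$. All in-degrees are at most $s+1$. A node is \emph{relevant} if it has a path to the output machine's node at time $r$.

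\begin{proof}[Proof of Theorem \ref{thm:several} (1)]
Let $V$ be the set of machines $v$ for which $(v,1)$ is relevant, so $|V|\le(s+1)^{r-1}$. The output is determined by the inputs of the machines in $V$ and the messages they receive in round $1$. These amount to at most $2s|V|$ bits, and each bit depends on the input of a single machine. So Lemma \ref{lem:product} applies with $\log_2T\le2(s+1)^r$.
\end{proof}

\paragraph{From formulas to rounds.} We describe our algorithm as a \emph{formula}. This is a rooted tree in which each leaf reads one attribute and the label of one observation, and each gate computes a function of its children's values. The positions read by the leaves come from the shared random string, and several leaves may read the same position. The \emph{size} is the number of leaves. The formula is \emph{light} if its depth, its fan-in, and the bit length of its values are all $\tO(1)$. The following lemma is proved in Appendix \ref{sec:omitted}.

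\begin{lemma}\label{lem:simulate}
For every $r\ge1$ and $p\ge k$, a light formula of size $S$ can be evaluated by an oblivious $r$-round algorithm on $p$ machines with load $\tO(S^{1/r}+S/p)$.
\end{lemma}

It suffices to construct a light formula of size $\tO(1/\epsilon^2)$ for each attribute. Evaluating $1/\epsilon$ candidates separately would take size $1/\epsilon^3$. We instead run a tournament in which nearby candidates meet first. Two candidates separated by mass $2^{-\ell}$ will be compared using $\tO(2^{-\ell}/\epsilon^2)$ samples, so each level of the tournament has size $\tO(1/\epsilon^2)$. There are two difficulties. A formula must recompute a boundary between candidates wherever it uses that boundary. Also, the small samples estimate the losses themselves far less accurately than $\epsilon$.

\paragraph{Samples.} Let $H$ be the least positive integer with $CH^22^{-H}\le\epsilon$, and put $\theta:=2^{-H}$ and $\Lambda:=C\log(dmN/\epsilon)$. Let $W_0$ and $W_1$ be the least powers of two with $W_0\ge100H^2\Lambda$ and $W_1\ge2HW_0$. For $0\le\ell<H$, draw lists $R_\ell$ and $S_\ell$ of independent uniformly random observations, with
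\[
|R_\ell|=W_02^\ell,\qquad |S_\ell|=W_12^{2H-\ell}.
\]
A \emph{block} is one of these lists, or a piece obtained from one by repeated halving.

By Bernstein's inequality and a union bound, the following holds with high probability for all attributes, all blocks $X$, and all intervals $J$. If $u$ is a coordinate of $\nu(J)$ or the mass of $J$, and $\hat u$ is its empirical value on $X$, then
\begin{equation}\label{eq:bernstein}
|\hat u-u|\le\sqrt{u\Lambda/|X|}+\Lambda/|X| .
\end{equation}
We condition on this event. The rest of the analysis is deterministic.

\paragraph{Cells.} Fix an attribute. Each node $v$ of the complete binary tree of depth $H$ receives a range of splits $[j_v^-,j_v^+]$, called its \emph{cell}. The \emph{content} of the cell is the interval of values $(j_v^-,j_v^+]$. The root has cell $[0,N]$.

If $v$ has depth $\ell<H$, let $x$ be a median of the values in $R_\ell$ that lie in its content. Its children receive the cells $[j_v^-,x-1]$ and $[x,j_v^+]$. If there are no such values, both children receive the cell of $v$. In both cases the children's cells cover the cell of $v$.

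\begin{lemma}\label{lem:mass}
The content of every cell at depth $\ell$ has mass at most $3\cdot2^{-\ell}$.
\end{lemma}

\begin{proof}
We prove the bound $\mu_\ell:=2^{-\ell}(1+1/H)^\ell\le3\cdot2^{-\ell}$ by induction. By \eqref{eq:bernstein}, the list $R_\ell$ estimates any mass that is at most $3\cdot2^{-\ell}$ within $2^{-\ell}/(3H)$. On $R_\ell$, a child's content has at most half the empirical mass of its parent's content. Its true mass is therefore at most $\mu_\ell/2+\frac32\cdot2^{-\ell}/(3H)\le\mu_{\ell+1}$.
\end{proof}

Let $\Cell(v)$ denote the pair $(j_v^-,j_v^+)$. For a block $X$, let $\Filter(v,X)$ consist of:
\begin{itemize}
\item the pair $\Cell(v)$;
\item the sum of $(y,1-y)$ over the elements of $X$ with value at most $j_v^-$, and the same sum over those with value greater than $j_v^+$;
\item the list of the remaining elements of $X$.
\end{itemize}

\begin{lemma}\label{lem:filter}
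Let $v$ have depth $\ell$, and let $X$ be a block with $|X|\le W_12^\ell$. Then $\Cell(v)$ has a light formula of size $c_\ell\le2W_02^\ell$, and $\Filter(v,X)$ has a light formula of size at most $c_\ell+2|X|$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. The root cell is a constant, so $c_0=0$.

If $|X|\le W_1$, one gate computes $\Filter(v,X)$ from $\Cell(v)$ and the elements of $X$. Otherwise $|X|=W_12^{i+1}$ for some $0\le i<\ell$. Let $u$ be the ancestor of $v$ at depth $i$, and let $X',X''$ be the halves of $X$. The cell of $v$ lies inside the cell of $u$. Hence one gate computes $\Filter(v,X)$ from $\Filter(u,X')$, $\Filter(u,X'')$, and $\Cell(v)$.

When this recursion is unfolded, each element of $X$ is read once directly. There is one copy of $\Cell(v)$. For each $i<\ell$, there are at most $|X|/(W_12^i)$ copies of the cell formula of depth $i$, and their total size is at most $2W_0|X|/W_1\le|X|/H$. So the size is at most $c_\ell+2|X|$.

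The cell of a child of $v$ is a function of $\Filter(v,R_\ell)$. This gives $c_{\ell+1}\le c_\ell+2W_02^\ell\le2W_02^{\ell+1}$. All copies of a cell formula read the same positions, so they agree.

The depth is $O(\ell+1)$ and the fan-in is at most $W_1+1$. By Lemma \ref{lem:mass} and \eqref{eq:bernstein}, every list has at most $3W_1+\sqrt{3W_1\Lambda}+\Lambda\le4W_1$ elements. Gates truncate longer lists, so the formulas are light on every input.
\end{proof}

\paragraph{The tournament.} We minimize an objective $\Phi(j)=\phi_1(F(j))+\phi_2(G(j))$ over $0\le j\le N$. For regression and Gini impurity, we take $\phi_1=\phi_2=\phi$. For misclassification, we make two runs in which $\phi_1$ and $\phi_2$ are the two coordinate projections, once in each order. Both of these objectives are at least $L_{\rm mis}(j)$. The smaller of their minima is $\min_jL_{\rm mis}(j)$, because $j=0$ accounts for the two constant predictions.

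In Algorithm \ref{alg:tournament}, node $v$ outputs a split $j_v$ in its cell, together with nonnegative estimates $\delta_v$ of $F(j_v)-F(j_v^-)$ and $\delta'_v$ of $G(j_v)-G(j_v^+)$.

\begin{algorithm}
\caption{The tournament gate at a node $v$ of depth $\ell$.}
\label{alg:tournament}
\If{$\ell=H$}{\Return $(j_v,\delta_v,\delta'_v)=(j_v^-,0,0)$.}
Let $\hat F$ and $\hat G$ be the empirical versions of $F$ and $G$ on $S_\ell$.\\
\ForEach{child $u$ of $v$, with output $(j_u,\delta_u,\delta'_u)$}{
$\delta\leftarrow\delta_u+\hat F(j_u^-)-\hat F(j_v^-)$ and $\delta'\leftarrow\delta'_u+\hat G(j_u^+)-\hat G(j_v^+)$.\\
Give the triple $(j_u,\delta,\delta')$ the cost $\phi_1(\hat F(j_v^-)+\delta)+\phi_2(\hat G(j_v^+)+\delta')$.
}
\Return the triple with the smaller cost.
\end{algorithm}

At a deep node, the error in $\hat F(j_v^-)$ may be about $\sqrt\epsilon$. The next lemma, proved in Appendix \ref{sec:omitted}, shows that this error affects both candidates almost equally.

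\begin{lemma}\label{lem:stable}
For nonnegative vectors $\lambda,\hat\lambda,\delta\in\mathbb R^2$,
\[
\left|\big(\phi(\hat\lambda+\delta)-\phi(\hat\lambda)\big)-\big(\phi(\lambda+\delta)-\phi(\lambda)\big)\right|\le2\|\hat\lambda-\lambda\|\cdot\min\left\{1,\frac{\|\delta\|}{\|\lambda\|}\right\},
\]
where the minimum is read as $1$ if $\lambda=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:several} (2)]
We first bound the size. Let $v$ have depth $\ell<H$. For each child $u$, divide $S_\ell$ into blocks $X$ of size $W_12^{\ell+1}$. By Lemma \ref{lem:filter}, each $\Filter(u,X)$ has size at most $3|X|$. Adding the reported sums with a binary tree of gates gives $\hat F(j_u^-)$ and $\hat G(j_u^+)$. These include $\hat F(j_v^-)$ and $\hat G(j_v^+)$, because each endpoint of $v$ is the corresponding endpoint of a child.

The $2^\ell$ nodes of depth $\ell$ thus contribute at most $2^\ell\cdot6|S_\ell|=6W_14^H$ leaves. The cells of depth $H$ contribute at most $2W_04^H$ more. So the tournament is a light formula of size $\tO(4^H)=\tO(1/\epsilon^2)$.

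We now bound the error. At depth $\ell<H$, put $\mu:=3\cdot2^{-\ell}$ and $\tau:=\Lambda/|S_\ell|$. Then $\tau\le2^\ell\theta^2\le\theta$, so
\begin{equation}\label{eq:local}
\sqrt{\mu\tau}+\tau\le3\theta .
\end{equation}
The increments that the gate adds to $\delta_u$ and $\delta'_u$ are empirical vectors of intervals inside the content of $v$. By Lemma \ref{lem:mass}, \eqref{eq:bernstein}, and \eqref{eq:local}, each has error at most $6\theta$. At depth $H$, the errors of $\delta_v$ and $\delta'_v$ are at most $3\theta$. Hence all vectors $\delta,\delta'$ in the algorithm have error $O(H\theta)$.

Consider a candidate $j$ at $v$. Let $\lambda:=F(j_v^-)$, $\hat\lambda:=\hat F(j_v^-)$, and $\delta^*:=F(j)-\lambda$, so that $\|\delta^*\|\le\mu$. By \eqref{eq:bernstein}, $\|\hat\lambda-\lambda\|\le2(\sqrt{\|\lambda\|\tau}+\tau)$. The bound of Lemma \ref{lem:stable} for $\delta^*$ is therefore at most
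\[
4\left(\sqrt{\|\lambda\|\tau}+\tau\right)\min\left\{1,\frac\mu{\|\lambda\|}\right\}\le4(\sqrt{\mu\tau}+\tau)\le12\theta .
\]
For a coordinate projection, the corresponding difference is zero. Since $\phi_1$ is $1$-Lipschitz, in all cases
\[
\phi_1(\hat\lambda+\delta)=\phi_1(F(j))+\big(\phi_1(\hat\lambda)-\phi_1(\lambda)\big)\pm O(H\theta).
\]
The same argument applies to the right side. So the cost of $j$ is $\Phi(j)+\zeta_v\pm O(H\theta)$, where $\zeta_v$ is the same for both candidates. It follows that the winner at $v$ is worse than the loser by at most $O(H\theta)$.

Within a cell of depth $H$, the objective varies by at most $6\theta$. Following the path from a leaf whose cell contains a minimizer, we find that the root's split has objective at most $\min\Phi+O(H^2\theta)$.

At the root, $\zeta_v=0$, so the winning cost is within $O(H\theta)$ of the winner's objective. A binary tree of gates picks the cheapest winner over all attributes and runs. Its loss is at most $\opt+O(H^2\theta)\le\opt+\epsilon$. The whole formula is light and has size $\tO(d/\epsilon^2)$, and Lemma \ref{lem:simulate} completes the proof.
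\end{proof}

\section{Compute the Optimal Split to High Accuracy}\label{sec:exact}

\paragraph{Lower bound.} Section \ref{sec:several} counted the bits that can influence the output. We now count \emph{paths} in the dependency graph. A small group of machines that holds the pointer can make the output reveal any one of many bits stored elsewhere. We show that this requires many paths from the group to the output, and there are many disjoint groups.

We use the standard lower bound for the index problem.

\begin{theorem}[see \cite{KNR99}]\label{thm:index}
Alice holds a uniformly random $X\in\{0,1\}^n$, and Bob holds an independent uniformly random $e\in[n]$. They share randomness, and Alice sends Bob one message. If Bob outputs $X_e$ with probability at least $0.55$, then the message has $\Omega(n)$ bits in the worst case.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:exact} (1)]
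We use the instances of Section \ref{sec:one} with
\[
K:=1,\qquad w:=\lfloor30\epsilon m\rfloor+18,\qquad D:=\left\lfloor\min\left\{\frac m{200w},\frac N3\right\}\right\rfloor .
\]
Then $w/(30m)>\epsilon$ and $m/w\ge\min\{m,1/\epsilon\}/48$. By \eqref{eq:standing}, we have $D\ge30$ and $D=\Omega(\min\{m,N,1/\epsilon\})$, and \eqref{eq:params} holds.

\emph{Encoding.} The switch of one reference column is always on. Alice's bits set the switches of the other $n=dD-1$ columns. Bob aims the pointer at his column $e$.

If $X_e=1$, then $e$ has height $2$ and every other split has height at most $1$. If $X_e=0$, then $e$ has height $0$ and the reference column has height $1$. By Lemma \ref{lem:gap}, $e$ is the only $\epsilon$-optimal split in the first case, and it is not $\epsilon$-optimal in the second. So a correct run outputs $e$ if and only if $X_e=1$.

\emph{Placement.} Form as many disjoint groups of $\lceil2wk/m\rceil$ data-holding machines as possible. Their number is
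\[
\Gamma=\Omega(\min\{k,m/w\})=\Omega(\min\{k,1/\epsilon\}).
\]
Using shared randomness, the players draw a uniformly random group $B$ and, independently, the random string of the algorithm. They place the pointer on $B$ and fill the fewer than $m/k$ remaining slots of $B$ with observations of value $1$. All other observations go to the other machines in a fixed way. Bob knows all inputs in $B$, and Alice knows all other inputs. The instance is independent of the algorithm's random string, so the run is correct with probability at least $2/3$.

\emph{Simulation.} Both players know the dependency graph. Let $P_B$ be the number of paths from the nodes $(v,0)$ with $v\in B$ to the output node. At most $(s+1)^r$ paths lead from time $0$ to the output node, so $\E P_B\le(s+1)^r/\Gamma$.

Call a node \emph{affected} if it is reachable from some $(v,0)$ with $v\in B$. Alice can compute the state of every unaffected node. Let $U$ be the set of machines that have a node that is both affected and relevant. Every such node lies on one of the $P_B$ paths, so $|U|\le(r+1)P_B$.

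For each $v\in U$, Alice sends the input of $v$ (if $v\notin B$) and every message that $v$ receives from an unaffected node. This takes at most $(r+1)s$ bits per machine, and at most $(r+1)^2sP_B$ bits in total.

Bob now computes the states of all affected relevant nodes in order of time. Let $(v,t)$ be such a node. He knows the input of $v$. Any message that $v$ receives by round $t$ comes from an earlier relevant node. If that node is affected, Bob has already computed its state. Otherwise Alice has supplied the message. So he can compute the state of $(v,t)$.

If $P_B\ge1$, Bob obtains the output, and he answers $1$ exactly when it equals $e$. If $P_B=0$, he answers $0$. In that case the output does not depend on $e$, so it equals $e$ with probability at most $1/n\le1/29$.

Finally, the players give up if $P_B>20(s+1)^r/\Gamma$. By Markov's inequality, this happens with probability at most $1/20$. Bob is correct with probability at least $2/3-1/29-1/20>0.55$. Theorem \ref{thm:index} gives $20(r+1)^2s(s+1)^r/\Gamma=\Omega(dD)$, which is the claimed bound.
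\end{proof}

\paragraph{Exact algorithm.} We sort the observations along a butterfly network. The splitters and the prefix sums travel together with the data, so they need no rounds of their own.

\begin{proof}[Proof of Theorem \ref{thm:exact} (2)]
Let $\kappa:=\lceil1/\beta\rceil-1$ and $b:=\lfloor k^{1/\kappa}\rfloor\le m^\beta$. Name $b^\kappa=\Theta(k)$ of the machines, including the output machine, by the strings in $[b]^\kappa$. Let $n:=m/b^\kappa$, so that $n=\Theta(m^\beta)$ and $n\ge b$. Order the observations by the pairs $(x_i,i)$.

The shared random string gives each observation an independent uniform \emph{home} in $[b]^\kappa$. For a string $a$, an \emph{$a$-observation} is one whose home ends in $a$. By Chernoff and union bounds, with high probability every interval $I$ of the order and every $a$ satisfy
\begin{equation}\label{eq:homes}
\tfrac12|I|b^{-|a|}-C\log m\ \le\ \#\{\text{$a$-observations in $I$}\}\ \le\ 2|I|b^{-|a|}+C\log m .
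\end{equation}

We maintain the following invariant after round $t$, for $1\le t\le\kappa+1$. The order is divided into intervals $I_c$, indexed by $c\in[b]^{t-1}$, each of size $\tO(m/b^{t-1})$. For each $a\in[b]^{\kappa-t+1}$, machine $(c,a)$ knows:
\begin{itemize}
\item the $a$-observations in $I_c$;
\item the sums of $(y,1-y)$ over the $a$-observations before $I_c$ and over those after $I_c$, and the least value among the latter;
\item a copy of the $(1,\ldots,1)$-observations in $I_c$, where this string has the length of $a$.
\end{itemize}

In round $1$, every observation is sent to its home, and those with home $(1,\ldots,1)$ are sent to all named machines. This establishes the invariant with load $\tO(n)$.

Consider round $t+1$, where $t\le\kappa$. All machines with prefix $c$ hold the same copy, which has $\tO(n)$ elements by \eqref{eq:homes}. They use it to cut $I_c$ into intervals $I_{c1},\ldots,I_{cb}$, each containing $\tO(n/b)$ copied elements. The lower bound in \eqref{eq:homes} gives
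\[
|I_{ci}|=\tO(b^{\kappa-t+1}\cdot n/b)=\tO(m/b^t).
\]
Let $a'$ be $a$ without its first symbol. For each $i\in[b]$, machine $(c,a)$ sends to machine $(ci,a')$ its $a$-observations in $I_{ci}$, together with the two sums and the least value, recomputed relative to $I_{ci}$. If $a'=(1,\ldots,1)$, it also sends these observations to every machine with prefix $ci$. Each receiver combines its messages, which restores the invariant.

By \eqref{eq:homes}, every message contains $\tO(n/b)$ observations, and we pad it to a fixed length of that order. Every machine hears from at most $2b$ predetermined senders. So the round is oblivious and has load $\tO(n)$. Since $\kappa$ is constant, the accumulated factors remain polylogarithmic.

After round $\kappa+1$, machine $c$ knows all of $I_c$, the exact sums on both sides, and the first value after $I_c$. For each of its observations that is the last one with its value, it evaluates the split at that value exactly by \eqref{eq:loss}, omitting the term common to all splits. Together these splits realize every possible loss. A $b$-ary tree brings the best one to the output machine in $\kappa$ more rounds. The total is $2\kappa+1=2\lceil1/\beta\rceil-1$ rounds.
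\end{proof}

\appendix

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma \ref{lem:simulate}]
Let $b:=S^{1/r}$. Give each leaf time $0$. Give each gate the least time $t\ge1$ such that it has at most $b^t$ leaves below it. Times do not decrease toward the root, and they are at most $r$. Cut every edge whose endpoints have different times. Each resulting component of gates with time $t$ is a task. Its inputs are known after round $t-1$ and are delivered in round $t$.

The top gate of such a task has at most $b^t$ leaves below it, and each of its gates has at least $b^{t-1}$. So the task has at most $b$ gates at each depth. As the formula is light, the task receives $\tO(b)$ bits. The formula has $\tO(S)$ nodes, so all tasks together receive $\tO(S)$ bits.

Assign the root's task to the output machine. Then assign each other task to a currently least loaded machine. The resulting load is $\tO(b+S/p)$. The communication pattern depends only on the shape of the formula and on the positions read by its leaves, so the algorithm is oblivious.
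\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
The bound $2\|\hat\lambda-\lambda\|$ holds because $\phi$ is $1$-Lipschitz. For the other bound, we may assume $\lambda\ne0$ and $\delta\ne0$. For $t\in(0,1]$, write $\lambda+t\delta=(P,Q)$ and $\hat\lambda+t\delta=(\hat P,\hat Q)$. Let $\pi:=P/(P+Q)$ and $\hat\pi:=\hat P/(\hat P+\hat Q)$. Then
\[
\hat\pi-\pi=\frac{(1-\hat\pi)(\hat P-P)-\hat\pi(\hat Q-Q)}{P+Q},\qquad\text{so}\qquad|\hat\pi-\pi|\le\frac{\|\hat\lambda-\lambda\|}{\|\lambda\|}.
\]
Both coordinates of $\nabla\phi=((1-\pi)^2,\pi^2)$ are $2$-Lipschitz in $\pi$. Hence the derivative of $\phi(\hat\lambda+t\delta)-\phi(\lambda+t\delta)$ with respect to $t$ is at most $2\|\delta\|\,\|\hat\lambda-\lambda\|/\|\lambda\|$ in absolute value. Integrating over $t$ gives the claim.
\end{proof}

\end{document}
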